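# ON THE EXACT MINIMAX EFFICIENCY OF THE LOCAL MEDIAN

Claude

*Autonomous unpublished manuscript*

Fan and Hall (1994) proved that, under $L_1$-loss, the local median with triangular weights is asymptotically the best least absolute deviation estimator of a regression curve at a point. They bounded its minimax efficiency among all estimators between 0.813 and 1. We obtain matching upper and lower bounds for the minimax risk among all estimators. It follows that the efficiency converges to a universal constant, and we prove that this constant exceeds 0.92 and is less than 1. The lower bound comes from a prior on two spatial scales, and is beyond the reach of the hardest one-dimensional subproblem. The same prior raises the classical efficiency bound for local linear regression from 89.6% to more than 95%.

*AMS subject classifications.* Primary 62G05; secondary 62G20, 62C20.

*Key words and phrases.* Least favourable prior, local median, minimax efficiency, nonlinear estimation, white noise.

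## 1. Introduction

When a curve is estimated at a point, the best estimator of a prescribed form can often be found explicitly. Much less is known about the best estimator of all, and hence about the cost of prescribing the form. This paper studies that cost for the local median.

The position under $L_2$-loss is a useful guide. Sacks and Ylvisaker (1978) found minimax linear smoothers, and Sacks and Strawderman (1982) showed that nonlinear rules can improve on them. The possible improvement is limited by the method of the hardest one-dimensional subproblem, which restricts the curve to a line segment and so reduces the problem to that of a bounded normal mean. This method shows that the minimax risk is at least 0.8 times the linear minimax risk, with somewhat better figures for particular rates of convergence. See Ibragimov and Khas'minskii (1984), Donoho, Liu and MacGibbon (1990) and Donoho and Liu (1991). It also gives Fan's (1993) bound of 89.6%, in terms of root mean squared error, for the efficiency of local linear regression.

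Now suppose that $Y_i=g(x_i)+\varepsilon_i$, where the errors have density $f$ and median zero, and that $g$ belongs to
$$\mathcal G_a=\{g:\ |g(x)-g(0)|\le a|x|\text{ for all }x\}.$$
A least absolute deviation (LAD) estimator of $g(0)$ minimises $\sum w_i|Y_i-\theta|$, for nonnegative weights depending only on the design. Let $R_{\rm LAD}$ and $R_N$ be the infima of $\sup_{g\in\mathcal G_a}E|\hat\theta-g(0)|$ over LAD estimators and over all estimators. Let $R^*_{\rm LAD}$ and $R_N^*$ be their counterparts when the supremum also runs over a class of densities with $f(0)\ge f_0$. Fan and Hall (1994) evaluated the LAD risks asymptotically and obtained
$$0.813\le\liminf R_N^*/R^*_{\rm LAD}\le\limsup R_N^*/R^*_{\rm LAD}\le1.\tag{1.1}$$
Their lower bound again comes from a line segment, through a computation of Liu reported by Donoho (1994).

We replace (1.1) by
$$\lim R_N^*/R^*_{\rm LAD}=e_*,\qquad 0.92<e_*<1,\tag{1.2}$$
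where $e_*$ is an absolute constant. Thus the local median is not asymptotically minimax, but its excess risk is below 9%, where (1.1) allows 23%. For a fixed error density with Fisher information $I$, we prove that
$$\lim R_N/R_{\rm LAD}=e_*\{4f(0)^2/I\}^{1/3}.\tag{1.3}$$

The reason for the improvement is simple. Along the hardest segment, the level of the curve at the edge of the smoothing window is known. This information is of no use to the optimal kernel estimator, but it helps a nonlinear rule to decide whether the curve has a peak or a trough at the origin. We conceal the level by placing a peak of random sign on a wider plateau of random height.

Recently, Young (2026) used an augmented van Trees inequality to locate the pointwise minimax mean squared error over Hölder classes of order at most two within a factor 1.69. The factor is 1.37 for order two in one dimension, and tends to 1 as the dimension diverges. Young, Shah and Samworth (2026) attain factors of this kind without knowing the error distribution. Young's lower bounds also use a line segment.

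Several of our tools are borrowed. Rescaling to a fixed white noise problem is due to Low (1992) and Donoho and Low (1992). General Gaussian approximations for regression are given by Grama and Nussbaum (2002). We argue directly, using Le Cam's device of a preliminary estimator, because our loss is unbounded, the curves may be discontinuous and $f$ may be unknown. Truncation of a Gaussian prior goes back to Pinsker (1980). The proof that $e_*<1$ adapts the perturbation idea of Sacks and Strawderman (1982).

The results are stated in Section 2, discussed in Section 3 and proved in Section 4.

## 2. Exact asymptotics for mean absolute deviation

We use the model of Fan and Hall (1994). The errors are independent with common density $f$. The design points are drawn independently from a law which has a density near the origin, continuous there with value $d>0$. We condition on the design, and all statements hold for almost every realisation.

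CONDITION 2.1. The class $\mathcal F$ consists of densities with median zero. It is equicontinuous at the origin, $f(0)\ge f_0>0$ for all $f\in\mathcal F$, and $\sup_{f\in\mathcal F}\int|y|^\alpha f(y)\,dy<\infty$ for some $\alpha>0$.

Some tail condition is needed, since every LAD estimator has infinite risk when the errors have no moment of positive order. The starred risks refer to $\mathcal G_a\times\mathcal F$.

Our constants are defined by the white noise model
$$dY(x)=g(x)\,dx+dW(x),\qquad x\in\mathbb R.\tag{2.1}$$
Let $\beta,r\in\{1,2\}$, and let $\mathcal C_\beta$ be the set of piecewise continuous, compactly supported $g$ satisfying $|g(x)-g(0)|\le|x|^\beta$. Put
$$\kappa_{\beta,r}=\sup_\pi\inf_\delta\int E_g|\delta(Y)-g(0)|^r\,\pi(dg),\tag{2.2}$$
where $\pi$ runs over finitely supported priors on $\mathcal C_\beta$.

Write $Z$ for a standard normal variable, with density $\phi$ and distribution function $\Phi$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mathbb R)$. Let $K_h$ be the probability density proportional to $(h^\beta-|x|^\beta)_+$. The estimator $\int K_h\,dY$ has maximum bias $b_h=h^\beta/(2\beta+1)$ and variance $\|K_h\|^2=(\beta+1)/\{(2\beta+1)h\}$. Put
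$$\lambda_{\beta,r}=\min_{h>0}E\big|b_h+\|K_h\|Z\big|^r.\tag{2.3}$$
Finally, set
$$\kappa=\kappa_{1,1},\qquad\lambda=\lambda_{1,1},\qquad e_*=\kappa/\lambda,\qquad\tau_n(J)=\{a/(ndJ)\}^{1/3}.$$
Then $\lambda=(2/9)^{1/3}\min_{u>0}u^{-1/3}E|Z+u|=0.6717\ldots$. In this notation, Theorem 2.1 of Fan and Hall (1994) states that
$$R_{\rm LAD}\ge\{\lambda+o(1)\}\,\tau_n\{4f(0)^2\}\tag{2.4}$$
if $f$ is bounded, has median zero, and is continuous and positive at the origin.

THEOREM 2.1. *We have $0.92<e_*<1$.*

The next two results show that $\kappa$ is the exact minimax constant in the regression problem.

THEOREM 2.2. *Under Condition 2.1 there is an estimator $\hat\theta$, not depending on $f$, such that*
$$\sup_{g\in\mathcal G_a}E|\hat\theta-g(0)|\le\{\kappa+o(1)\}\,\tau_n\{4f(0)^2\}\tag{2.5}$$
*uniformly in $f\in\mathcal F$. If $\mathcal F$ contains the density $f_0\exp(-2f_0|y|)$, then*
$$R_N^*\sim\kappa\,\tau_n(4f_0^2),\qquad R^*_{\rm LAD}\sim\lambda\,\tau_n(4f_0^2),$$
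*and so (1.2) holds.*

CONDITION 2.2. The density $f$ is absolutely continuous, and $I=\int f'^2/f<\infty$.

THEOREM 2.3. *Let $f$ be known. If $\{f\}$ satisfies Condition 2.1 and $f$ satisfies Condition 2.2, then $R_N\sim\kappa\,\tau_n(I)$, and (1.3) holds.*

Theorem 2.1 is one case of the following result. Put $\mathcal G_a^1=\mathcal G_a$ and
$$\mathcal G_a^2=\{g:\ |g(x)-g(0)-g'(0)x|\le ax^2\text{ for all }x\}.$$

THEOREM 2.4. *For $\beta,r\in\{1,2\}$ we have $\kappa_{\beta,r}<\lambda_{\beta,r}$, and*
$$\frac{\kappa_{1,1}}{\lambda_{1,1}}>0.92,\qquad\frac{\kappa_{2,1}}{\lambda_{2,1}}>0.93,\qquad\frac{\kappa_{1,2}}{\lambda_{1,2}}>0.92,\qquad\frac{\kappa_{2,2}}{\lambda_{2,2}}>0.91.\tag{2.6}$$
*Moreover, under Condition 2.2,*
$$\inf_{\hat\theta}\sup_{g\in\mathcal G_a^\beta}E|\hat\theta-g(0)|^r\ge\{\kappa_{\beta,r}+o(1)\}\,\{a(ndI)^{-\beta}\}^{r/(2\beta+1)}.\tag{2.7}$$

REMARK 2.1. Let $\rho_N(t)$ be the minimax $L_1$-risk for a normal mean in $[-t,t]$, with unit variance. The hardest segment gives, in place of $\kappa$, the constant $(3/2)^{1/3}\sup_tt^{-1/3}\rho_N(t)$ of Fan and Hall's Theorem 2.3. We show in Section 4 that
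$$(3/2)^{1/3}\sup_{t>0}t^{-1/3}\rho_N(t)<0.9\lambda.\tag{2.8}$$
Thus that theorem is not sharp, and no better evaluation of $\rho_N$ could give Theorem 2.1.

REMARK 2.2. By (2.4) and (2.5), a single estimator improves on the local median for every bounded $f\in\mathcal F$, even if the weights of the local median are chosen with knowledge of $f$.

REMARK 2.3. With normal errors, local linear regression with Epanechnikov weights attains the right-hand side of (2.7) for $\beta=r=2$, with $\lambda_{2,2}$ in place of $\kappa_{2,2}$; see Fan (1993). Since $0.91^{1/2}>0.953$, its efficiency in terms of root mean squared error exceeds 95.3%.

## 3. Discussions

*The value of the constant.* We have no closed form for $e_*$, and do not claim that the figures in (2.6) are best possible. The constant $\kappa$ equals the minimax risk in (2.1) over the measurable members of $\mathcal G_1$. It can be approximated to any prescribed accuracy by minimax risks of finite-dimensional normal problems. Both facts are proved in Remark 4.2, with explicit error bounds. The estimators in Theorems 2.2 and 2.3 are built from solutions of those finite-dimensional problems, and are not intended for routine use.

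*Lipschitz classes.* For $\beta=1$, the bound (2.7) remains true when $\mathcal G_a$ is reduced to the functions with Lipschitz constant at most $a$, provided that $\kappa_{1,r}$ is replaced by $0.91\lambda_{1,r}$. See Remark 4.1. The high efficiency of triangular weights therefore does not depend on the roughness which $\mathcal G_a$ permits away from the origin.

## 4. Proofs

We use one property of the design. If $\omega_n=n^{-1/3}$ or $n^{-1/5}$, then almost surely, for each integer $\nu\ge1$,
$$\#\{i\le n:\ \nu\text{ divides }i,\ s\le x_i/\omega_n<t\}=n\omega_n\{d(t-s)/\nu+o(1)\},\tag{4.1}$$
uniformly in bounded $s<t$. For rational $s,t$ this follows from Bernstein's inequality and the Borel–Cantelli lemma. Monotonicity gives the rest.

PROOF OF THEOREMS 2.1 AND 2.4. We first construct the prior. Given $h,H>0$, put $D=h^\beta+H$ and
$$u(x)=(h^\beta-|x|^\beta)_+,\qquad v(x)=\min\{1,(D-|x|^\beta)_+/H\}.$$
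Let $\xi=\pm1$ with equal probabilities, let $\eta$ be an independent standard normal variable, and take
$$g=\xi u+\eta v,\qquad\theta=g(0)=\xi h^\beta+\eta.$$
As a function of $|x|^\beta$, the difference $g(x)-\theta$ is piecewise linear. It takes the values $0,-\xi h^\beta,-\theta$ at the knots $0,h^\beta,D$, and is constant thereafter. Hence $g\in\mathcal C_\beta$ whenever $|\theta|\le D$.

Define
$$\sigma^2=(1+\|v\|^2)^{-1},\qquad c=h^\beta-\sigma^2\langle u,v\rangle,\qquad s^2=\|u\|^2-\sigma^2\langle u,v\rangle^2.$$
Here $c>0$, because $\langle u,v\rangle\le h^\beta\|v\|^2$. Put
$$m=\sigma^2\int v\,dY,\qquad X=s^{-1}\int\big(u-\sigma^2\langle u,v\rangle v\big)\,dY.$$
Completing the square in $\eta$ in the likelihood of (2.1) gives
$$\theta\mid Y,\xi\sim N(m+\xi c,\sigma^2),\qquad\frac{P(\xi=1\mid Y)}{P(\xi=-1\mid Y)}=e^{2sX},\qquad X\mid\xi\sim N(\xi s,1).\tag{4.2}$$
Also, since $\sigma\|v\|\le1$,
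$$\theta-m-\xi c=\sigma^2\eta-\sigma^2\int v\,dW\le\sigma^2\eta+\sigma Z_+,\tag{4.3}$$
where $Z=-\|v\|^{-1}\int v\,dW$ is independent of $(\xi,\eta)$.

Let $B$ be the Bayes risk of this prior under the loss $|\delta-\theta|^r$. The first lemma accounts for the event $|\theta|>D$, and the second evaluates $B$.

LEMMA 4.1. *Put*
$$A(t)=2c+0.8\sigma+\sigma^2t+r^{1/2}/t+\sigma(EZ_+^r)^{1/r},\qquad T=\sum_{t\in\{H,\,H+2h^\beta\}}\Phi(-t)A(t)^r.$$
*Then $\kappa_{\beta,r}\ge(B-T)/\Phi(H)$.*

PROOF. Let $\delta_0$ be the Bayes rule for the prior conditioned on $|\theta|\le D$. That prior lives on two compact segments in $\mathcal C_\beta$. On these segments the risk functions of all $[-D,D]$-valued rules are equicontinuous. Discretising the prior therefore shows that its Bayes risk is at most $\kappa_{\beta,r}$. Since $P(|\theta|\le D)\le\Phi(H)$, symmetry gives
$$B\le\Phi(H)\kappa_{\beta,r}+2E\big(|\theta-\delta_0|^r;\ \theta>D\big).\tag{4.4}$$

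The law $N(t,\sigma^2)$ conditioned on $[-D,D]$ is stochastically larger than $N(t',\sigma^2)$ conditioned on $(-\infty,t']$, where $t'=\min(t,D)$. Its mean and median are thus at least $t'-0.8\sigma$. By (4.2), $\delta_0$ is the mean or median of a mixture of two such laws, with $t=m\pm c$. Hence
$$\min(m-c,D)-0.8\sigma\le\delta_0\le D.$$
The event $\theta>D$ is the event $\eta>H_\xi$, where $H_\xi=D-\xi h^\beta$. On it, (4.3) gives
$$0\le\theta-\delta_0\le2c+0.8\sigma+\sigma^2H_\xi+(\eta-H_\xi)+\sigma Z_+.$$
Given $\eta>t>0$, the excess $\eta-t$ is stochastically smaller than an exponential variable of mean $1/t$. So its $L_r$-norm is at most $r^{1/2}/t$. By Minkowski's inequality, the last term of (4.4) is at most $T$. □

LEMMA 4.2. *If $r=2$, then*
$$B=\sigma^2+c^2e^{-s^2/2}E\operatorname{sech}(sZ).\tag{4.5}$$
*If $r=1$, define, for $0\le q\le\frac12$,*
$$\gamma(q)=\min_x\big\{(1-q)E|Z+x|+qE|Z+2c/\sigma-x|\big\},$$
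$$p(q)=q\Phi(y_q-s)+(1-q)\Phi(-y_q-s),\qquad y_q=\frac1{2s}\log\frac{1-q}q,$$
*with $p(0)=0$. Then, with $q_j=j/10$,*
$$B/\sigma\ge\gamma(0)+10\sum_{j=1}^5\{\gamma(q_j)-\gamma(q_{j-1})\}\{p(q_j)-p(q_{j-1})\}.\tag{4.6}$$

PROOF. By (4.2), the posterior variance of $\theta$ is $\sigma^2+c^2\operatorname{sech}^2(sX)$, and $X$ has density $\phi(x)e^{-s^2/2}\cosh(sx)$. This proves (4.5).

Let $Q=(1+e^{2s|X|})^{-1}$ be the posterior probability of the less likely sign. For $r=1$, (4.2) gives $B=\sigma E\gamma(Q)$. Further,
$$E\min(Q,q)=qP(|X|\le y_q)+P(\xi X<-y_q)=p(q).$$
As a minimum of affine functions, $\gamma$ is concave. It therefore dominates its piecewise linear interpolant at the $q_j$. The expectation of that interpolant at $Q$ is the right-hand side of (4.6). □

We now prove (2.6). The quantities $\|u\|^2$, $\langle u,v\rangle$ and $\|v\|^2$ equal
$$2h^3/3,\quad h^2,\quad2h+2H/3\qquad\text{if }\beta=1,$$
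$$16h^5/15,\quad4h^3/3,\quad376h/135\qquad\text{if }\beta=2\text{ and }H=3h^2.$$

For $r=1$, take $h=1$ and $H=3$. We have $E|Z+x|=2\phi(x)+x\{2\Phi(x)-1\}$, and the minimum defining $\gamma(q)$ occurs at the unique root of
$$(1-q)\{2\Phi(x)-1\}=q\{2\Phi(2c/\sigma-x)-1\}.$$
This gives $\gamma(0)=(2/\pi)^{1/2}$ and the following rounded values.

| | $q$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|---|
| $\beta=1$ | root | 0.140 | 0.318 | 0.564 | 0.956 | 1.789 |
| | $\gamma(q)$ | 1.0689 | 1.3223 | 1.5494 | 1.7320 | 1.8182 |
| | $p(q)$ | 0.0921 | 0.1618 | 0.2098 | 0.2380 | 0.2473 |
| $\beta=2$ | root | 0.137 | 0.310 | 0.536 | 0.848 | 1.260 |
| | $\gamma(q)$ | 0.9637 | 1.1127 | 1.2375 | 1.3259 | 1.3593 |
| | $p(q)$ | 0.0869 | 0.1479 | 0.1887 | 0.2122 | 0.2199 |

After allowing for rounding, the right-hand side of (4.6) exceeds 1.3924 for $\beta=1$ and 1.1069 for $\beta=2$.

For $r=2$, take $(h,H)=(1.2,3.5)$ if $\beta=1$ and $(1.1,3.63)$ if $\beta=2$. The sum $\frac12\sum_{j\in\mathbb Z}\phi(j/2)\operatorname{sech}(sj/2)$ equals 0.77561 and 0.75009, respectively. It differs from $E\operatorname{sech}(sZ)$ by less than $3\times10^{-5}$. Indeed, suppose an integrand is analytic and vanishes uniformly at infinity in $|\operatorname{Im}z|<1$, with absolute integral at most $C$ on each horizontal line. Then the trapezoidal rule of step $\frac12$ has error at most $2C/(e^{4\pi}-1)$ [Trefethen and Weideman (2014), Theorem 5.1]. Here $s<1$, so we may take $C=e^{1/2}/\cos1$.

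Direct minimisation gives $\lambda_{1,2}=3^{-1/3}$ and $\lambda_{2,2}=\frac34(4/15)^{1/5}$. Upper bounds for $\lambda_{1,1}$ and $\lambda_{2,1}$ follow on using the bandwidths 1.37 and 1.28 in (2.3). Lemmas 4.1 and 4.2 now yield the following table, whose last two columns prove (2.6).

| $(\beta,r)$ | $\sigma^2$ | $c$ | $s^2$ | $B\ge$ | $T\le$ | $\kappa_{\beta,r}\ge$ | $\lambda_{\beta,r}\le$ |
|---|---|---|---|---|---|---|---|
| (1,1) | 1/5 | 4/5 | 7/15 | 0.6227 | 0.0042 | 0.6193 | 0.6718 |
| (2,1) | 135/511 | 331/511 | 0.59700 | 0.5689 | 0.0042 | 0.5654 | 0.6077 |
| (1,2) | 15/86 | 0.94884 | 0.79033 | 0.6447 | 0.0030 | 0.6418 | 0.6934 |
| (2,2) | 0.24608 | 0.77329 | 0.94286 | 0.5259 | 0.0019 | 0.5240 | 0.5758 |

Next we show that $\kappa_{\beta,r}<\lambda_{\beta,r}$. Let $h$ now be a minimiser in (2.3), and write $K_h=C(h^\beta-|x|^\beta)_+$. Let $k$ be the positive multiple of
$$\{|x|^\beta-h^\beta/(\beta+1)\}\,1(|x|\le h)$$
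with $\|k\|=1$. Then $\int k=0$, $\mu_0=\int k(x)|x|^\beta dx>0$ and $\langle K_h,k\rangle=-C\mu_0$.

Put $L=\int K_h\,dY$ and $U=\int k\,dY$. The pair $(L-g(0),U)$ is normal, with a fixed nonsingular covariance matrix. Its mean lies in the set
$$\mathcal Z=\big\{(\langle K_h,z\rangle,\langle k,z\rangle):\ |z(x)|\le|x|^\beta\text{ on }[-h,h]\big\},$$
which is compact by weak compactness in $L_2[-h,h]$. The first coordinate has its largest absolute value only when $z=|x|^\beta$ or $z=-|x|^\beta$ almost everywhere, that is, at the two points $\pm(b_h,\mu_0)$.

Let $y_0=\mu_0+b_h/(C\mu_0)$ and $\chi(y)=\operatorname{sgn}(y)1(|y|>y_0)$. For $\zeta\in\mathcal Z$, let $R(t,\zeta)$ be the risk of $L+t\chi(U)$. Both $R$ and $\partial R/\partial t$ are jointly continuous. The maximum of $R(0,\cdot)$ is $\lambda_{\beta,r}$, and is attained only at $\pm(b_h,\mu_0)$.

At $(b_h,\mu_0)$, the conditional law of $L-g(0)$ given $U=y$ is normal with mean $C\mu_0(y_0-y)$. This mean has the opposite sign to $\chi(y)$ whenever $\chi(y)\ne0$. Therefore
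$$\frac{\partial R}{\partial t}\Big|_{t=0}=rE\big[\chi(U)\,|L-g(0)|^{r-1}\operatorname{sgn}\{L-g(0)\}\big]<0.$$
By symmetry the same holds at $-(b_h,\mu_0)$. Thus, for small $t$, the derivative is negative and bounded away from zero on neighbourhoods of the two points. Outside these neighbourhoods, $R(0,\cdot)$ is bounded away from $\lambda_{\beta,r}$. Hence $\kappa_{\beta,r}\le\max_\zeta R(t,\zeta)<\lambda_{\beta,r}$ for small $t>0$.

It remains to prove (2.7). Let $\tau=\{a(ndI)^{-\beta}\}^{1/(2\beta+1)}$ and $\omega=(\tau/a)^{1/\beta}$, so that $ndI\omega\tau^2=1$. Take a prior with masses $\pi_j$ at finitely many $g_j\in\mathcal C_\beta$. The curves $g_{nj}(x)=\tau g_j(x/\omega)$ belong to $\mathcal G_a^\beta$ and tend uniformly to zero. By (4.1),
$$I\sum_ig_{nj}(x_i)g_{nl}(x_i)\to\langle g_j,g_l\rangle.$$
Under Condition 2.2, if $\max|a_i|\to0$ and $\sum a_i^2$ is bounded, then
$$\sum_i\log\frac{f(\varepsilon_i-a_i)}{f(\varepsilon_i)}=-\sum_ia_i\frac{f'}f(\varepsilon_i)-\frac I2\sum_ia_i^2+o_p(1)$$
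[Hájek and Šidák (1967), Section VI.2]. So, under $g=0$, the likelihood ratios $\Lambda_{nj}$ of the $g_{nj}$ converge jointly in law to those of the $g_j$ in (2.1). The left-hand side of (2.7) is at least
$$\tau^rE_0\min_t\sum_j\pi_j\Lambda_{nj}|t-g_j(0)|^r.$$
The minimum is a continuous nonnegative function of the likelihood ratios. By Fatou's lemma, the lower limit of its expectation is at least the Bayes risk of $\pi$ in (2.1). Taking the supremum over $\pi$ proves (2.7). □

REMARK 4.1. For $\beta=1$, condition the prior instead on $|\eta|\le H$, so that $g$ has Lipschitz constant 1. Let $F(t)$ be the median (if $r=1$) or mean (if $r=2$) of $N(t,\sigma^2)$ conditioned on $[-H,H]$. By stochastic ordering, both $F(t)$ and $t-F(t)$ are nondecreasing. The Bayes rule lies between the two numbers $\pm h+F\{m\mp(h-c)\}$, which therefore differ by at most $2h$. Also $\min(t,H)-0.8\sigma\le F(t)\le H$. So, on $\eta>H$, its absolute error is at most
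$$2h+0.8\sigma+\sigma^2H+(\eta-H)+\sigma Z_+.$$
As in Lemma 4.1, the Bayes risk is at least $B-2\Phi(-H)\{A(H)+2h-2c\}^r$. This exceeds 0.613 for $r=1$ and 0.636 for $r=2$, and so exceeds $0.91\lambda_{1,r}$. The proof of (2.7) applies unchanged.

PROOF OF THEOREM 2.2. We need a moment bound for weighted medians and a finite-dimensional version of (2.2).

LEMMA 4.3. *Assume Condition 2.1. Let $0\le w_i\le1$, with $w_i=0$ for $|x_i|>Cn^{-1/3}$ and $\sum w_i\ge C^{-1}n^{2/3}$. Then any corresponding LAD estimator $\tilde\theta$ satisfies $E\{\tilde\theta-g(0)\}^2=O(n^{-2/3})$, uniformly on $\mathcal G_a\times\mathcal F$.*

PROOF. Let $t>0$, $N=\sum w_i$ and $p=P(\varepsilon_i>t)\le\frac12$. If $\tilde\theta-g(0)>aCn^{-1/3}+t$, then $\sum w_i1(\varepsilon_i>t)\ge N/2$. Jensen's inequality gives
$$E\exp\{zw_i1(\varepsilon_i>t)\}\le(1-p+pe^z)^{w_i}.$$
Chernoff's bound for the probability of this event is therefore $\{4p(1-p)\}^{N/2}$.

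Uniformly in $f\in\mathcal F$, the quantity $4p(1-p)$ is at most $1-f_0^2t^2$ for small $t$, is nonincreasing in $t$, and is $O(t^{-\alpha})$. Hence it is at most $(1+t^2)^{-2c_1}$ for all $t>0$ and some $c_1>0$. Treating the lower tail in the same way, we obtain
$$P\{|\tilde\theta-g(0)|>aCn^{-1/3}+t\}\le2(1+t^2)^{-c_1N}.$$
The lemma follows, since $\int_0^\infty2t(1+t^2)^{-c_1N}dt=(c_1N-1)^{-1}$ for large $n$. □

Partition $[-M,M)$ into intervals $A_1,\ldots,A_J$ of length $\Delta$, and put
$$\Omega=\Big\{(\theta,\mu)\in\mathbb R^{1+J}:\ |\theta|\le M,\ |\mu_j-\theta|\le\sup_{x\in A_j}|x|\text{ for all }j\Big\}.$$
Let $\kappa(M,\Delta)$ be the minimax $L_1$-risk over $\Omega$ for estimating $\theta$ from independent $N(\mu_j,1/\Delta)$ observations.

LEMMA 4.4. *We have $\kappa(M,\Delta)\le\kappa+2M^{3/2}\Delta$. For each $\epsilon>0$, some continuous rule $\delta:\mathbb R^J\to[-M,M]$ has maximum risk at most $\kappa(M,\Delta)+\epsilon$.*

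PROOF. Given $(\theta,\mu)\in\Omega$, let $\bar g$ equal $\mu_j$ on $A_j$ and zero elsewhere. Let $g(x)$ be the point of $[\theta-|x|,\theta+|x|]$ nearest to $\bar g(x)$. Since $|\theta|\le M$, the function $g$ vanishes outside $[-M,M]$. Thus $g\in\mathcal C_1$, $g(0)=\theta$ and $\|g-\bar g\|\le\Delta(2M)^{1/2}$. The laws of (2.1) under $g$ and $\bar g$ are within $\|g-\bar g\|/2$ in total variation.

A finitely supported prior on $\Omega$ induces one on $\mathcal C_1$, whose Bayes rule takes values in $[-M,M]$ and has average risk at most $\kappa$. When each $g$ is replaced by $\bar g$, with the same target $\theta$, this risk grows by at most $2M^{3/2}\Delta$. For the curves $\bar g$, the averages $\Delta^{-1}\int_{A_j}dY$ are sufficient, and they are independent $N(\mu_j,1/\Delta)$ variables. Now $\Omega$ is compact and the risk functions of $[-M,M]$-valued rules are equicontinuous. The first assertion follows from the minimax theorem for finite parameter sets. Randomisation is unnecessary because the loss is convex.

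The normal densities indexed by $\Omega$ have an integrable envelope. Approximating a nearly minimax rule by continuous $[-M,M]$-valued functions, in $L_1$ of that envelope, proves the second assertion. □

We now construct the estimator. Fix an integer $\nu\ge2$ and $M,\epsilon>0$. By Lemma 4.4, choose $\Delta$ and a continuous $\delta$ with risk at most $\kappa+\epsilon$ on $\Omega$.

The pilot sample consists of the observations for which $\nu$ divides $i$ and $|x_i|\le n^{-1/3}$. Let $\tilde\theta$ be its median. Let $\hat f$ be $n^{1/6}/2$ times the proportion of pilot responses within $n^{-1/6}$ of $\tilde\theta$, projected onto $[f_0,\sup_{\mathcal F}f(0)]$. This interval is bounded, by equicontinuity.

By Lemma 4.3, with probability tending to one, the count defining $\hat f$ lies between the numbers of pilot errors satisfying $|\varepsilon_i|\le n^{-1/6}\mp n^{-1/4}$. These numbers are binomial, with means of order $n^{1/2}$. Hence there is a sequence $\epsilon_n\to0$ such that $P\{|\hat f-f(0)|>\epsilon_n\}\to0$ uniformly in $(g,f)$.

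Put $d'=(1-\nu^{-1})d$ and
$$\psi(y)=\frac{\operatorname{sgn}(y)}{2\hat f},\qquad V=\frac1{4\hat f^2},\qquad\hat\tau=\Big(\frac{aV}{nd'}\Big)^{1/3}.$$
Let $\mathcal I_j$ be the set of $i\le n$, not divisible by $\nu$, for which $ax_i/\hat\tau\in A_j$, and let $N_j$ be its size. Define
$$S_j=\frac1{N_j\hat\tau}\sum_{i\in\mathcal I_j}\psi(Y_i-\tilde\theta),\qquad\hat\theta=\tilde\theta+\hat\tau\,\delta(S_1,\ldots,S_J).\tag{4.7}$$

Condition on the pilot sample, and write
$$\theta=\frac{g(0)-\tilde\theta}{\hat\tau},\qquad\mu_j=\frac1{N_j\hat\tau}\sum_{i\in\mathcal I_j}\{g(x_i)-\tilde\theta\}.$$
Suppose first that $|\theta|\le M$ and $|\hat f-f(0)|\le\epsilon_n$. Then $(\theta,\mu)\in\Omega$. Moreover, uniformly in $t=O(n^{-1/3})$,
$$E\psi(\varepsilon_i+t)=t+o(n^{-1/3}),\qquad\operatorname{var}\psi(\varepsilon_i+t)=V+o(1).\tag{4.8}$$
By (4.1), $N_j\sim nd'\Delta\hat\tau/a$. So the $S_j$ are conditionally independent, with means $\mu_j+o(1)$ and variances $1/\Delta+o(1)$. Their summands are uniformly $O(n^{-1/3})$.

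Consider any sequence of curves, densities and pilot samples of this kind, and pass to a subsequence along which $(\theta,\mu)$ converges in $\Omega$. Lindeberg's theorem and the continuity of $\delta$ show that the conditional mean of $|\delta(S)-\theta|$ has limit at most $\kappa+\epsilon$. The conditional risk of $\hat\theta$ is therefore at most $\{\kappa+\epsilon+o(1)\}\hat\tau$, uniformly.

If $|\theta|\le M$ but $|\hat f-f(0)|>\epsilon_n$, the loss is at most $2M\hat\tau$. This event contributes $o(n^{-1/3})$ to the risk. If $|\theta|>M$, the loss is at most
$$2|\tilde\theta-g(0)|\le2\{\tilde\theta-g(0)\}^2/(M\hat\tau).$$
Combining the three cases and using Lemma 4.3, we obtain
$$\limsup_{n\to\infty}\ \sup_{g,f}\frac{E|\hat\theta-g(0)|}{\tau_n\{4f(0)^2\}}\le\frac{\kappa+\epsilon}{(1-\nu^{-1})^{1/3}}+\frac{C_\nu}M,\tag{4.9}$$
where $C_\nu$ does not depend on $M$ or $\epsilon$. The right-hand side can be made arbitrarily close to $\kappa$. A diagonal sequence of the estimators (4.7) then satisfies (2.5).

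The density $f_0\exp(-2f_0|y|)$ has $I=4f_0^2$. If it belongs to $\mathcal F$, then (2.5) and (2.7) give $R_N^*\sim\kappa\tau$, where $\tau=\tau_n(4f_0^2)$. Also, (2.4) gives $R^*_{\rm LAD}\ge\{\lambda+o(1)\}\tau$.

For the reverse inequality, we check that Fan and Hall's upper bound is uniform in $f$. Take $w_i=\{1-a|x_i|/(h\tau)\}_+$, with $h$ optimal in (2.3) for $\beta=r=1$, and let $\hat\theta_w$ be the corresponding LAD estimator. Put
$$b=\frac{\sum w_i\{g(x_i)-g(0)\}}{\tau\sum w_i},\qquad U_t=\frac{\sum w_i\operatorname{sgn}\{Y_i-g(0)-\tau t\}}{2f(0)\tau\sum w_i}.$$
By (4.1) and equicontinuity, $|b|\le h/3+o(1)$, and $U_t$ is asymptotically normal with mean $b-t$ and variance $\{f_0/f(0)\}^2\,2/(3h)$. Up to null sets, the event $\{\hat\theta_w-g(0)\le\tau t\}$ lies between $\{U_t<0\}$ and $\{U_t\le0\}$. So every limit law of $\{\hat\theta_w-g(0)\}/\tau$, along any sequence of pairs $(g,f)$, is normal with absolute mean at most $h/3$ and variance at most $2/(3h)$. Lemma 4.3 supplies uniform integrability, whence $R^*_{\rm LAD}\le\{\lambda+o(1)\}\tau$. □

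REMARK 4.2. The same construction works in (2.1). For real $\nu>1$, use auxiliary noise to split $Y$ into independent observations with noise variances $\nu$ and $\nu/(\nu-1)$. The first gives a kernel pilot with mean squared error at most $\lambda_{1,2}\nu^{2/3}\le\nu^{2/3}$. Centre the block averages of the second at the pilot, rescale by $\hat\tau=(1-\nu^{-1})^{-1/3}$, and apply a nearly minimax rule for $\Omega$. As in (4.9), the minimax risk $\bar\kappa$ over the measurable members of $\mathcal G_1$ satisfies
$$\kappa\le\bar\kappa\le(1-\nu^{-1})^{-1/3}\kappa(M,\Delta)+2\nu^{2/3}/M.$$
Take $M>1$ and $\nu=M^{3/5}$, and use Lemma 4.4 and $\kappa<1$. We find that $\bar\kappa=\kappa$ and
$$\kappa(M,\Delta)-2M^{3/2}\Delta\le\kappa\le\kappa(M,\Delta)+3M^{-3/5}.$$

PROOF OF THEOREM 2.3. The lower bound for $R_N$ is (2.7). For the upper bound, approximate $-f'/(If)$ in $L_2(f)$ by a smooth, compactly supported function $\chi$. Then $E\chi'(\varepsilon_1)=-\int\chi f'$ is close to 1, and $\operatorname{var}\chi(\varepsilon_1)$ is close to $1/I$. The function
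$$\psi=\{\chi-E\chi(\varepsilon_1)\}/E\chi'(\varepsilon_1)$$
is bounded and satisfies (4.8), with a constant $V$ which can be made arbitrarily close to $1/I$. Use this $\psi$ and $V$ in (4.7). The argument leading to (4.9) gives $R_N\le\{\kappa+o(1)\}\tau_n(1/V)$, and hence $R_N\sim\kappa\tau_n(I)$.

Since $\int|f'|\le I^{1/2}$, the density $f$ is bounded. So (2.4) and the last paragraph of the proof of Theorem 2.2, with $f_0=f(0)$, give $R_{\rm LAD}\sim\lambda\tau_n\{4f(0)^2\}$. This proves (1.3). □

PROOF OF (2.8). Every $t>0$ can be written as $t=b/(1+k)$, with $b>0$ and $k=e^{-b^2/4}$. Estimate $\theta\in[-t,t]$ by projecting the observation $Z+\theta$ onto $[-b,b]$ and dividing by $1+k$. The risk, multiplied by $1+k$, equals
$$E|Z-k\theta|-E(|Z+\theta|-b)_+.$$
This is an even function of $\theta$, with second derivative $2k^2\{\phi(k\theta)-\phi(\theta)\cosh(b\theta)\}$.

Now $\tanh(bt)\ge1-e^{-bt}\ge1-k$. By concavity of $\tanh$, it follows that $b\tanh(b\theta)\ge(1-k^2)\theta$ on $[0,t]$. Integrating gives $\log\cosh(b\theta)\ge(1-k^2)\theta^2/2$. The risk is therefore concave on $[-t,t]$ and largest at zero. Thus
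$$t^{-1}\rho_N(t)^3\le N(b)/b,\qquad N(b)=(1+e^{-b^2/4})^{-2}\{E\min(|Z|,b)\}^3.$$

We claim that $N(b)/b<0.147$ for all $b$. For $b\le0.7$ this follows from $E\min(|Z|,b)\le b$. For $b\ge3.5$ it follows from $E\min(|Z|,b)\le(2/\pi)^{1/2}$. Since $N$ is increasing, it remains to evaluate $N(b+0.1)/b$ at $b=0.7,0.8,\ldots,3.4$. The largest of these values is 0.144, to three decimals, at $b=2.7$. Finally, $(1.5\times0.147)^{1/3}<0.6042<0.9\lambda$. □
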